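# One Mixer for All States: The Capacity of Concave Value Function Factorization in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave mixing networks were introduced into value function factorization because monotonic ones recover only an exponentially small fraction of randomly placed optimal joint actions. The existing guarantee for concave mixing, however, chooses a new mixer for every state. In this paper, we ask how much is recovered when one concave mixer must serve all states. For $n$ agents with $m\ge3$ actions and many local states, we show that the best fraction is $\Theta(1/(m\sqrt n))$, compared with $m^{-n}$ for monotonic mixing. If a hypernetwork may choose among $K$ mixers, the fraction is $\Theta(\min\{1,K/(m\sqrt n)\})$. This capacity conflicts with iterative action selection. If the optimum must be found in one sweep over the agents, or must be the only local maximum, a single mixer recovers exactly $(2/m)^n$. The upper bounds hold for all concave mixers and all scalar utilities.

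## Introduction

Value function factorization represents a team's action value as a mixing function of per-agent utilities. VDN (Sunehag et al. 2018) and QMIX (Rashid et al. 2018) use monotonic mixers, so an agent's greedy action cannot depend on what the other agents observe.

Li et al. (2023) proposed ConcaveQ to remove this restriction. Their Theorem 1 states that monotonic factorization recovers an exponentially small fraction of uniformly random optimal joint actions. Their Proposition 1 states that, at each state, some concave function has the correct maximizer. The second statement lets the mixer change arbitrarily with the state, so the hypernetwork that generates it may simply encode the answer. This leaves open the concave counterpart of their Theorem 1:

*What fraction of optimal joint actions can be recovered when states have to share a concave mixer?*

Sharing also occurs in the actual architecture. Its hypernetworks read the environment state, while its utilities read local histories. All joint histories compatible with one environment state therefore use the same mixer.

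We find that concavity improves the recovered fraction from exponentially small to order $1/(m\sqrt n)$, and no further. With suitable utilities, a whole layer of joint actions can be tied for the maximum at every state, and strict concavity lets the mixer break all these ties independently. Conversely, once a short description of the mixer is fixed, the remaining candidates at each state form an antichain, whose size is bounded by a theorem of Sperner type.

ConcaveQ selects actions by optimizing one agent at a time. We show that this procedure changes the answer. Recovering half of the optimal actions takes $\Theta(m\sqrt n)$ mixers under exact maximization, but at least $\frac12(m/2)^n$ under the one-sweep procedure of Li et al.

## Background

**Concave Factorization.** There are $n\ge2$ agents, with local states or histories in $S=\{1,\dots,N\}$ and actions in $A=\{0,\dots,m-1\}$, where $m\ge2$. A *$K$-mixer factorization* consists of utilities $Q_i:S\times A\to\mathbb R$, concave functions $f_1,\dots,f_K:\mathbb R^n\to\mathbb R$, and an arbitrary selector $c:S^n\to\{1,\dots,K\}$. It defines
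$$
Q_{tot}(\mathbf s,\mathbf u)=f_{c(\mathbf s)}(x(\mathbf s,\mathbf u)),\qquad x(\mathbf s,\mathbf u)=\big(Q_1(s_1,u_1),\dots,Q_n(s_n,u_n)\big).
$$
The selector models a hypernetwork with $K$ possible outputs.

**Iterative Action Selection.** In a *sweep*, agents $1,\dots,n$ in turn maximize $Q_{tot}$ over their own action. Each agent's starting action may be any function of its local state, such as its greedy action. Algorithm 1 of Li et al. performs one sweep. A *local maximum* is a joint action that no single agent can strictly improve. Concavity does not make local maxima global on a finite grid: on $\{0,1\}^2$, the function $x_1+x_2-3(x_1-x_2)^2$ has a suboptimal local maximum at the origin.

**Recovery Rates.** Following the random model of Li et al., we take the optimal joint actions $\mathbf u^*(\mathbf s)$ to be independent and uniform on $A^n$. We call $\mathbf u^*$ the *target*. A state is *recovered* if $\mathbf u^*(\mathbf s)$ is the unique maximizer of $Q_{tot}(\mathbf s,\cdot)$.

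Choose the $K$-mixer factorization after seeing the target, so as to maximize the fraction of recovered states. Let $\rho_K$ be the limit of the expected fraction as $N\to\infty$. Two further rates are defined in the same way:

- $\rho^{loc}_{K,J}$ counts the recovered states that have at most $J$ local maxima.
- $\rho^{it}_{K,T}$ counts the states where $T$ sweeps end at $\mathbf u^*(\mathbf s)$, with a unique best action in every update.

Appendix A.2 shows that the limits exist. For comparison, the monotonic rate is $m^{-n}$, even with a separate mixer for every state.

## Related Work

**Value Factorization Approaches.** QTRAN (Son et al. 2019) and QPLEX (Wang et al. 2021) enlarge the class of representable values while keeping greedy actions local. Marchesini et al. (2024) study the gap between state-conditioned mixers and history-conditioned utilities in such methods. Hu et al. (2026) analyze the learning dynamics of unconstrained mixers in single-state games. The closest result to ours is Proposition 1 of Li et al., which corresponds to $K=N^n$. We know of no earlier bounds on the recovery rate of shared concave mixers.

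**Convexity on Finite Sets.** Extending finite data by a minimum of affine functions goes back to Afriat (1967), and our Lemma 1 is an instance of this device. Kalandrakis (2010) studies concave rationalization of votes when the alternatives may be placed freely.

The tied maximizers of a strictly concave function on a grid are the vertices of a polytope containing no other grid point. Such a polytope has at most $2^n$ vertices in $\mathbb Z^n$ (Doignon 1973), but can have many more in unevenly spaced grids (Ambrus et al. 2024; Arun and Dillon 2024). Our lower bound uses this effect on $N^n$ grids simultaneously. Black, Blais, and Harms (2023) show that the boundary of a convex subset of $\{-1,0,1\}^n$ can contain a fraction $\Omega(n^{-1/4})$ of the edges, so a general boundary estimate would not give our upper bound. We instead reduce to antichains, in the spirit of Erdős (1945).

## Characterizing the Capacity of Concave Factorization

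Define
$$
h(a)=\max\{a-1,0\},\qquad H(\mathbf u)=\sum_i h(u_i),\qquad \alpha=\max_k P(H(\mathbf u)=k),
$$
where $\mathbf u$ is uniform on $A^n$. We call the sets $\{H=k\}$ *layers*. Let $c_{\ell,n}$ be the largest point probability of a sum of $n$ independent variables, each uniform on $\ell$ consecutive integers. Put $\beta=c_{m/2,n}$ for even $m$, and $\beta=2c_{m,n}$ for odd $m$.

**Theorem 1.** *For all $n\ge2$, $m\ge3$ and $K\ge1$,*
$$
\frac12\min\Big\{1,\frac K{m\sqrt n}\Big\}\ \le\ \rho_K\ \le\ \min\Big\{1,\frac{3.2\,K}{m\sqrt n}\Big\}.
$$
*Moreover, $\alpha\le\rho_1\le\beta$, and $\lim_{n\to\infty}\beta/\alpha<2$ for each fixed $m$.*

For example, with three actions and large $n$, the rate $\rho_1$ lies between $0.84/\sqrt n$ and $0.98/\sqrt n$.

**Proof Sketch.** The lower bounds come from Proposition 1 below. We outline the upper bound here. Full proofs of all statements are in the Appendix.

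***Step 1:*** *Record coarse information about the mixer.* When only one agent's state and action vary, the mixer is a concave function of one variable. Its comparisons with a given threshold are therefore described by one interval. We record these intervals for suitably chosen thresholds. This takes $o(N^n)$ bits, too few to describe a positive fraction of a random target.

***Step 2:*** *Bound the number of remaining candidates.* Among the joint actions that no threshold separates from the maximum, the sign of $\partial_i f$ depends only on $u_i$. These signs split each agent's actions into two chains. By concavity, the maximizer lies in an antichain of the product order, and the record determines that antichain. Its size is at most $\beta m^n$.

The same record determines what iterative action selection can achieve.

**Theorem 2.** *For all $n,m\ge2$ and $K,J,T\ge1$,*
$$
\rho^{loc}_{K,J}\le KJ\,(2/m)^n,\qquad \rho^{it}_{K,T}\le K\,(2^T/m)^n.
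$$
*Both are equalities when $J=T=1$ and $K\le\lfloor m/2\rfloor^n$.*

**Proof Sketch.** Join two of the joint actions from Step 2 if they differ for one agent only. Each connected component contains a local maximum, and the record leaves at most $2^n$ possible maximizers in it. For sweeps, the record leaves at most two outcomes of each update. Proposition 2 gives equality.

Thus, for $m\ge3$, a single mixer can reach the rate in Theorem 1 only by having exponentially many local maxima.

Both theorems have finite versions. The lower bounds hold for every $N$ and every target. The upper bounds hold in expectation for every $N$ after adding
$$
\varepsilon_N=\sqrt{Knm^{3n}\ln(mN)/(2N)}. \tag{1}
$$

## Method

### Concave Mixers for a Layer of Joint Actions

Both constructions first create ties and then break them with the following lemma.

**Lemma 1.** *Let $F:\mathbb R^n\to\mathbb R$ be strictly concave and let $X\subset\mathbb R^n$ be finite. There is $\delta\in(0,\frac12]$ such that, for every $e:X\to[0,\delta]$, some minimum of finitely many affine functions equals $F+e$ on $X$.*

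Set $\eta=1/(3n(N+m^2))$ and $\phi(y)=|y|+\eta y^2$. Define $Q_i(t,a)$ as the solution of
$$
\phi(Q_i(t,a))=h(a)+\eta t \tag{2}
$$
that is negative for $a=0$ and positive for $a\ge1$. At each state, the strictly concave function $-\sum_i\phi(x_i)$ is then constant on every layer. Lemma 1 gives a concave $g$ with
$$
g(x(\mathbf s,\mathbf u))=-H(\mathbf u)-\eta\sum_i s_i+\delta\,\mathbf 1[\mathbf u=\mathbf u^*(\mathbf s)]. \tag{3}
$$
Since $\sum_i x_i$ is close to $H(\mathbf u)$, a convex penalty can single out layer $k$:
$$
g_k(x)=g(x)-6\max\Big\{0,\ \Big|\sum_i x_i-k\Big|-\frac13\Big\}. \tag{4}
$$

**Proposition 1.** *For every target, $g_k$ recovers all states with $H(\mathbf u^*(\mathbf s))=k$. Hence $n(m-2)+1$ mixers recover every state, whatever the value of $N$. For two actions, one mixer suffices.*

These mixers differ only in the bias $k$, so the hypernetwork needs to supply just one small integer.

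### Concave Mixers for Iterative Action Selection

For the second construction, we group the actions into pairs:
$$
Q_i(t,a)=3\lfloor a/2\rfloor+(-1)^a\,t/N. \tag{5}
$$
For $\mathbf b\in\{0,\dots,\lfloor m/2\rfloor-1\}^n$, let $B_{\mathbf b}=\{\mathbf u:\lfloor u_i/2\rfloor=b_i\text{ for all }i\}$. These sets are disjoint, and each has $2^n$ elements.

**Proposition 2.** *For every target and every $\mathbf b$, some concave mixer of the utilities (5) has the following property. Whenever $\mathbf u^*(\mathbf s)\in B_{\mathbf b}$, this action is the only local maximum, and one sweep from any start reaches it without ties.*

## Numerical Illustration

The Predator-Prey task used by Li et al. has $n=8$ and $m=6$. The table evaluates our bounds for random targets at these sizes. It does not report training results.

| Factorization | Rate with one mixer | Mixers needed for rate 1 |
|---|---|---|
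| Monotonic | $6^{-8}\approx6\times10^{-7}$ | no number suffices |
| Concave, one sweep | $3^{-8}\approx1.5\times10^{-4}$ | exactly $6561$ |
| Concave, exact maximization | between $0.092$ and $0.169$ | at most $33$ |

The last row uses $P(H=13)=155288/6^8$ and $\beta=1107/3^8$.

## Conclusions

We have determined the recovery rate of shared concave mixers up to absolute constants. For a single mixer, we have determined it exactly under one-sweep selection and when the optimum is the only local maximum. Concavity has far more capacity than monotonicity, but for three or more actions most of that capacity requires many local maxima.

These results concern representation. Our mixers store the target and can be very large, and we make no claim about training them. Three questions remain open: the leading constant in Theorem 1, the rate when $N$ is too small for (1) to be useful, and the rate for several sweeps from a well-chosen start.

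# Appendix

## Organization of the Appendix

Section A.1 verifies the constructions. Section A.2 gives the counting lemmas, and Section A.3 builds the record. Section A.4 proves the two theorems.

## A.1 Proof of the Constructions

*Proof of Lemma 1.* For $y\in X$, let $\ell_y\ge F$ be an affine function with $\ell_y(y)=F(y)$. Strict concavity gives $\ell_y(x)>F(x)$ for $x\ne y$. Choose $\delta\in(0,\frac12]$ no larger than any of these gaps for distinct $x,y\in X$. At $x\in X$, the minimum $\min_{y\in X}(\ell_y(x)+e(y))$ is then attained at $y=x$ and equals $F(x)+e(x)$. ∎

*Proof of Proposition 1.* Since $0<\eta t<1$, the $mN$ utilities in (2) are distinct. The map $(\mathbf s,\mathbf u)\mapsto x(\mathbf s,\mathbf u)$ is therefore injective, and Lemma 1 yields (3).

Write $y=|Q_i(t,a)|$. Equation (2) gives $y<m$ and $y-h(a)=\eta(t-y^2)$. As $h(0)=0$, it follows that $|Q_i(t,a)-h(a)|\le1/(3n)$ for every $a$. Hence
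$$
\Big|\sum_i x_i(\mathbf s,\mathbf u)-H(\mathbf u)\Big|\le\frac13.
$$
Fix $\mathbf s$ with $H(\mathbf u^*(\mathbf s))=k$, and omit the common term $-\eta\sum_i s_i$. On layer $k$, the penalty in (4) vanishes. The target has value $-k+\delta$, and the other actions in the layer have value $-k$. If $d=|H(\mathbf u)-k|\ge1$, the penalty is at least $6d-4\ge d+1$, so the value is at most $-k-1$. The target is thus the unique maximizer. Finally, $H$ takes $n(m-2)+1$ values. ∎

*Proof of Proposition 2.* The utilities (5) are distinct. Apply Lemma 1 to $F(x)=-\sum_i(x_i-3b_i)^2$ to obtain a mixer with
$$
Q_{tot}(\mathbf s,\mathbf u)=\sum_i\Big(-(Q_i(s_i,u_i)-3b_i)^2+\frac\delta n\,\mathbf 1[u_i=u_i^*(\mathbf s)]\Big).
$$
The square equals $(s_i/N)^2\le1$ for both actions in pair $b_i$, and is at least $4$ for every other action. If $\mathbf u^*(\mathbf s)\in B_{\mathbf b}$, the $i$th summand is therefore uniquely maximized at $u_i^*(\mathbf s)$, whatever the other agents do. ∎

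## A.2 Counting Lemmas

The three limits exist because the expected optimal fractions are non-increasing in $N$. To see this, restrict each agent to an independent, uniformly random set of $N'<N$ local states. An optimal factorization keeps the same success fraction on average, and the restricted target is again uniform.

**Lemma 2.** *Let $\mathcal L$ be a fixed family of at most $e^D$ maps, each assigning to every state a list of at most $B$ joint actions. Let $Z_L$ be the fraction of states with $\mathbf u^*(\mathbf s)\in L(\mathbf s)$. Then*
$$
E\max_{L\in\mathcal L}Z_L\le B/m^n+\sqrt{D/(2N^n)}.
$$

*Proof.* For $\gamma>0$, Hoeffding's lemma gives $Ee^{\gamma(Z_L-B/m^n)}\le e^{\gamma^2/(8N^n)}$. Sum over $L$ and apply Jensen's inequality to get $E\max_LZ_L-B/m^n\le D/\gamma+\gamma/(8N^n)$. Now optimize $\gamma$. ∎

Under monotonic mixing, a unique maximizer consists of the local greedy actions. There are only $m^{nN}$ such policies, so Lemma 2 with $B=1$ bounds the monotonic rate by $m^{-n}$. Any fixed policy attains this rate.

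**Lemma 3.** *Let $m\ge3$. Let each of $P_1,\dots,P_n$ be an $m$-element poset consisting of two mutually incomparable chains, one of which may be empty. Every antichain in $P_1\times\dots\times P_n$ has at most $\beta m^n$ elements.*

*Proof.* Give a chain of size $r$ the weights $-(r-1),-(r-3),\dots,r-1$, and add weights in products. The theorem of de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk (1951) states that a product of finite chains can be partitioned into *symmetric chains*, meaning chains whose weights again form such a sequence. Our poset is a disjoint union of products of chains, so it has such a partition. Every symmetric chain has exactly one element of weight $0$ or $1$. An antichain therefore has size at most $W$, the number of elements of weight $0$ or $1$.

Suppose the chains of $P_1$ have sizes $k$ and $m-k$. Partition the product of the other factors into symmetric chains of sizes $r_j$. A product of symmetric chains of sizes $k$ and $r$ has $\min\{k,r\}$ elements of weight $0$ or $1$, so
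$$
W=\sum_j\big(\min\{k,r_j\}+\min\{m-k,r_j\}\big).
$$
This expression is concave in $k$ and symmetric about $m/2$. Replacing $k$ by $\lfloor m/2\rfloor$ does not decrease it. Make this replacement in each factor in turn.

If $m=2\ell$, the resulting poset consists of $2^n$ copies of a product of $n$ chains of size $\ell$. All weights have the same parity, so $W\le m^nc_{\ell,n}$. If $m=2\ell+1$, the weights in each factor are exactly $-\ell,\dots,\ell$, so $W\le2m^nc_{m,n}$. ∎

## A.3 The Record of a Factorization

***Step 1:*** *Remove degeneracies.* Each of the three success criteria is guaranteed by finitely many strict inequalities between values of $Q_{tot}$. In particular, an action with a strictly better neighbor keeps that neighbor under small perturbations. A sufficiently small perturbation therefore loses no successful state.

Perturb each agent's $mN$ utilities to be distinct, using the continuity of concave functions on $\mathbb R^n$. Smooth each mixer by convolution with a narrow, compactly supported smooth density. Then subtract a small positive multiple of $\|x\|^2$ and add a small generic linear function. Each mixer is now smooth and strictly concave, and tends to $-\infty$ at infinity. At the finitely many points $x(\mathbf s,\mathbf u)$, its values are distinct and its partial derivatives are nonzero.

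***Step 2:*** *Define and count the records.* Fix a mixer $f$, an agent $i$, and the other agents' states $\mathbf s_{-i}$. For each choice $p\in A^{n-1}$ of their actions, let $\psi_p(y)$ be $f$ with its $i$th argument set to $y$ and the other arguments set to the corresponding utilities. This function increases strictly up to a unique *peak* $\theta_p$ and then decreases strictly. Associate with $(f,i,\mathbf s_{-i})$ the $2m^{2n-2}$ indexed *thresholds*
$$
\max_y\min\{\psi_p(y),\psi_q(y)\}\quad\text{and}\quad\psi_p(\theta_q),\qquad p,q\in A^{n-1}. \tag{6}
$$

The *record* consists of:

1. for each agent, its starting actions and the order of the $mN$ pairs $(t,a)$ by utility;
2. for each $(f,i,\mathbf s_{-i},p)$, the set of pairs with $Q_i(t,a)<\theta_p$;
3. for each $(f,i,\mathbf s_{-i},p)$ and each threshold $\lambda$ associated with $(f,i,\mathbf s_{-i})$, the set of pairs with $\psi_p(Q_i(t,a))\ge\lambda$.

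The record contains neither the selector nor the numerical values of the thresholds.

Item 1 has at most $(mN)^{2nmN}$ possibilities. Items 2 and 3 contain at most $3Knm^{3n-3}N^{n-1}$ sets. Each set is an interval in the recorded order, so it has at most $(mN)^2$ possibilities. Since $m,n\ge2$, the logarithm of the number of records is at most
$$
\big(2nmN+6Knm^{3n-3}N^{n-1}\big)\ln(mN)\le Knm^{3n}N^{n-1}\ln(mN).
$$
Suppose the record determines, at every state, a list of at most $B$ actions that contains the target whenever that state is successful. Lemma 2 then bounds the expected optimal success fraction by
$$
B/m^n+\varepsilon_N. \tag{7}
$$

***Step 3:*** *Describe the actions near the maximum.* Fix a state $\mathbf s$ and a mixer $f$. Write
$$
y_i(a)=Q_i(s_i,a),\qquad V(\mathbf u)=f(x(\mathbf s,\mathbf u)),\qquad \sigma_i(\mathbf u)=\operatorname{sign}\partial_if(x(\mathbf s,\mathbf u)).
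$$
Item 2 determines these signs. Among the thresholds associated with $(f,i,\mathbf s_{-i})$ for $i=1,\dots,n$, let $\lambda^*$ be the largest that does not exceed $\max V$. Take $\lambda^*=-\infty$ if there is none. Put
$$
U=\{\mathbf u:V(\mathbf u)\ge\lambda^*\}.
$$
The set $U$ contains the maximizer. Item 3 determines $U$, because an action belongs to it exactly when it reaches every threshold that some action reaches. In particular,
$$
\text{none of these thresholds satisfies }V(\mathbf u)<\lambda\le V(\mathbf v)\text{ with }\mathbf u,\mathbf v\in U. \tag{8}
$$

**Lemma 4.** *Let $\mathbf u,\mathbf v\in U$.*

*(a) If $u_i=v_i$, then $\sigma_i(\mathbf u)=\sigma_i(\mathbf v)$.*

*(b) If $\mathbf u$ and $\mathbf v$ differ only in coordinate $i$ and $\sigma_i(\mathbf u)=\sigma_i(\mathbf v)$, then no peak $\theta_q$ associated with $(f,i,\mathbf s_{-i})$ lies strictly between $y_i(u_i)$ and $y_i(v_i)$.*

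*Proof.* (a) Suppose $\sigma_i(\mathbf u)=+1$ and $\sigma_i(\mathbf v)=-1$. Put $p=\mathbf u_{-i}$, $q=\mathbf v_{-i}$ and $y=y_i(u_i)$, and let $\lambda$ be the first threshold in (6). For $z\le y$ we have $\psi_p(z)\le V(\mathbf u)$, and for $z\ge y$ we have $\psi_q(z)\le V(\mathbf v)$. Thus $\lambda\le\max\{V(\mathbf u),V(\mathbf v)\}$.

The two values are distinct, and both derivatives at $y$ are nonzero. A small move from $y$ therefore increases $\min\{\psi_p,\psi_q\}$, which gives $\lambda>\min\{V(\mathbf u),V(\mathbf v)\}$. This contradicts (8).

(b) Put $p=\mathbf u_{-i}$. The function $\psi_p$ is strictly monotone between the two utilities. If $\theta_q$ lay strictly between them, the threshold $\psi_p(\theta_q)$ would lie strictly between $V(\mathbf u)$ and $V(\mathbf v)$. This again contradicts (8). ∎

By part (a), there are signs $\tau_i(a)\in\{\pm1\}$ such that $\sigma_i(\mathbf u)=\tau_i(u_i)$ for all $\mathbf u\in U$. Set $\tau_i(a)=+1$ if no element of $U$ has $u_i=a$. The record determines all these signs.

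## A.4 Proof of Theorems

### Proof of Theorem 1

***Step 1:*** *Place the maximizer in an antichain.* Fix a state and a mixer. Order agent $i$'s actions by
$$
a\preceq_i b\iff \tau_i(a)=\tau_i(b)\ \text{ and }\ \tau_i(b)\,\big(y_i(b)-y_i(a)\big)\ge0.
$$
This order consists of two mutually incomparable chains. If $\mathbf u,\mathbf v\in U$ and $\mathbf u\preceq\mathbf v$ in the product order, concavity gives
$$
V(\mathbf u)\le V(\mathbf v)+\sum_i\partial_if(x(\mathbf s,\mathbf v))\,\big(y_i(u_i)-y_i(v_i)\big)\le V(\mathbf v).
$$
The unique maximizer of $V$ is therefore a maximal element of $U$. The maximal elements form an antichain determined by the record, and Lemma 3 bounds their number by $\beta m^n$.

Take the union of these antichains over the $K$ mixers. This list contains the maximizer of $Q_{tot}(\mathbf s,\cdot)$ for any selector, so (7) gives $\rho_K\le K\beta$.

For all $\ell\ge2$ and $n\ge1$, one has $c_{\ell,n}<2\sqrt{2/\pi}/(\ell\sqrt n)$. This is inequality (5) of Mattner and Roos (2007), who credit it to Bretagnolle. Hence $\beta<4\sqrt{2/\pi}/(m\sqrt n)<3.2/(m\sqrt n)$.

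***Step 2:*** *Prove the lower bounds.* Let $G$ be the union of the $K$ largest layers, or of all layers if there are fewer than $K$. Fix any target. Relabel each agent's actions by an independent uniform cyclic shift. Each $\mathbf u^*(\mathbf s)$ becomes uniform, so some relabeling puts at least a fraction $|G|/m^n$ of the optimal actions in $G$. Proposition 1 recovers all those states with $K$ mixers. In particular, $\rho_1\ge\alpha$.

For uniform $a\in A$, the identity $h(a)=a-1+\mathbf 1[a=0]$ gives
$$
v_m:=\operatorname{Var}h(a)=\frac{m^2-1}{12}-\Big(1-\frac1m\Big)^2<\frac{m^2-4}{12}.
$$
By Chebyshev's inequality, $H$ lies within $m\sqrt{n/3}$ of its mean with probability at least $3/4$. That interval contains at most $2m\sqrt{n/3}+1\le\frac32m\sqrt n$ integers. Therefore
$$
\frac{|G|}{m^n}\ge\frac34\min\Big\{1,\frac{2K}{3m\sqrt n}\Big\}\ge\frac12\min\Big\{1,\frac K{m\sqrt n}\Big\}.
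$$

***Step 3:*** *Compare the constants.* For a sum of $n$ i.i.d. integer variables with span one and variance $v$, the local limit theorem gives a largest point probability asymptotic to $(2\pi nv)^{-1/2}$. Thus $\alpha\sim(2\pi nv_m)^{-1/2}$ and $\beta\sim(2\pi nw_m)^{-1/2}$, where $w_m=(m^2-4)/48$ for even $m$ and $w_m=(m^2-1)/48$ for odd $m$. Since $v_m<4w_m$, the ratio $\beta/\alpha$ tends to a limit below $2$. ∎

### Proof of Theorem 2

Fix a state and a mixer. Call $\mathbf u$ *peak-adjacent* if, for every $i$, no utility $y_i(a)$ lies strictly between $y_i(u_i)$ and the peak $\theta_{\mathbf u_{-i}}$. Every local maximum is peak-adjacent, and the record determines which actions have this property. Make $U$ a graph by joining actions that differ in one coordinate.

***Step 1:*** *Each component has at most $2^n$ peak-adjacent elements.* Let $\mathbf u,\mathbf v$ be peak-adjacent elements of one component with $\sigma_i(\mathbf u)=\sigma_i(\mathbf v)$. We show that $u_i=v_i$. The bound follows, since such elements are then determined by their sign vectors.

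Suppose $u_i\ne v_i$. After reflecting coordinate $i$ and exchanging $\mathbf u,\mathbf v$ if necessary, assume that both signs are $+1$ and $y_i(u_i)<y_i(v_i)$. Let $u_i=a_0,a_1,\dots,a_r=v_i$ be the consecutive actions from $u_i$ to $v_i$ in increasing order of utility.

Fix $j<r$. A path from $\mathbf u$ to $\mathbf v$ in $U$ contains a move of agent $i$ from utility at most $y_i(a_j)$ to utility at least $y_i(a_{j+1})$. Let $p_j$ be the other agents' actions during this move. Since $\psi_{p_j}$ is concave and $U$ is a superlevel set, both $(a_j,p_j)$ and $(a_{j+1},p_j)$ belong to $U$.

The derivative of $\psi_{p_j}$ is decreasing, so $\tau_i(a_{j+1})=+1$ implies $\tau_i(a_j)=+1$. Starting from $a_r$, we conclude that all these signs are $+1$. Because $\mathbf u$ is peak-adjacent with sign $+1$, its peak $\theta_{\mathbf u_{-i}}$ lies strictly between $y_i(a_0)$ and $y_i(a_1)$. This contradicts Lemma 4(b), applied to $(a_0,p_0)$ and $(a_1,p_0)$.

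***Step 2:*** *Bound the rate with few local maxima.* The best element of a component is a local maximum, because a better neighbor would lie in $U$ and in the same component. If there are at most $J$ local maxima, then $U$ has at most $J$ components.

At each state, list the peak-adjacent elements of $U$ for every mixer whose set $U$ has at most $J$ components. The record determines this list. By Step 1 it has at most $KJ2^n$ elements, and it contains the target at every successful state. Now (7) gives $\rho^{loc}_{K,J}\le KJ(2/m)^n$.

***Step 3:*** *Bound the rate for sweeps.* An update chooses either the nearest utility below the current peak or the nearest one above it. Given the mixer and the current joint action, the record determines these two possibilities. It also determines the start. Thus $T$ sweeps have at most $K2^{nT}$ possible outputs at each state, and (7) gives $\rho^{it}_{K,T}\le K(2^T/m)^n$.

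***Step 4:*** *Prove equality.* For $K\le\lfloor m/2\rfloor^n$, choose $K$ of the disjoint sets $B_{\mathbf b}$. As in the proof of Theorem 1, some relabeling puts at least a fraction $K(2/m)^n$ of the optimal actions in their union. By Proposition 2, all these states are successful for both $J=1$ and $T=1$. ∎
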